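\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{The Cost of Two-Way Traffic in the\\ Gaussian Multiple-Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether both directions of a Gaussian multiple-relay channel can run at their one-way rates simultaneously. The nodes are full-duplex with one antenna, and the gains are fixed and known. Suppose the nodes are evenly spaced on a line, with path-loss exponent $\alpha>2$, arbitrary phases, and interference between every pair. Then the answer is yes, up to a constant. We determine the capacity region of the two-way channel, and of the all-way channel with any set of sources, within a gap that does not depend on the number of nodes, the number of sources, or the SNR. At high SNR the two-way sum rate is asymptotically twice the limit for schemes in which a relay decodes both messages. For general gains the answer is no. For every $\varepsilon>0$ we construct a large, non-reciprocal Gaussian channel whose one-way capacities both equal $C$ and whose cut-set region is $[0,C]^2$, but on which no code has a sum rate above $(1+\varepsilon)C$.
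\end{abstract}

\section{Introduction}

In the two-way multiple-relay channel (TWMRC), two sources exchange messages through relays that may hear every transmission in the network. The directions can always take turns, and each then gets half of its one-way rate. The basic question is how much of the other half can be recovered.

The problem descends from the two-way channel \cite{Shannon}, the relay channel \cite{Cover}, and the one-way multiple-relay channel \cite{XieKumar}. Two-way decode-forward regions were found for one relay in \cite{Xie2007}, for two relays in \cite{PX2008}, and for any number of relays by Ponniah and Xie \cite{PX2016}; see also \cite{Greedy,Flow}. It was observed in \cite{PX2016} that a decode-forward scheme can reproduce the one-way channel in one direction only by giving something up in the other. It was also argued there that decode-forward is preferable to compress-forward when the relays are evenly placed. We study the conflict between the two directions for arbitrary codes, both in that setting and in general.

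The channel has nodes $1,\ldots,M$, and at time $t$ node $i$ receives
\begin{align}
\label{channel}
Y_i(t)=\sum_{j\neq i}g_{ij}X_j(t)+Z_i(t).
\end{align}
The complex gains $g_{ij}$ are fixed and known to all nodes, and the $Z_i(t)$ are independent $\CN(0,1)$ variables. A set ${\cal S}$ of at least two nodes are sources. They have independent uniform messages, and each wants the messages of all the others. This is the \textit{all-way} channel; the TWMRC has ${\cal S}=\{1,M\}$. In a code of length $n$, the symbol $X_i(t)$ is any function of the message of node $i$, if it has one, and of $Y_i(1),\ldots,Y_i(t-1)$, subject to $\sum_t\E|X_i(t)|^2\leq n$. The capacity region ${\cal C}$ is the closure of the set of rate vectors achievable with vanishing average probability of error. We write $R_S:=\sum_{s\in S}R_s$. Logarithms are natural.

We call the channel a \textit{line} with parameters $P>0$, $\alpha$, and $\lambda\geq1$ if
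\begin{align}
\label{line}
\lambda^{-1}P|i-j|^{-\alpha}\leq|g_{ij}|^2\leq\lambda P|i-j|^{-\alpha}\qquad\text{for all }i\neq j.
\end{align}
The phases are arbitrary. Even spacing corresponds to $\lambda=1$. Larger values of $\lambda$ allow bounded variations in spacing, power, and shadowing.

\begin{example}
\label{dfexample}
On a line with $\alpha>2$, the cut around node $i$ shows that the total rate of the messages it decodes from other nodes is at most
\begin{align}
\label{onecut}
\log\Big(1+\big(\textstyle\sum_{j\neq i}|g_{ij}|\big)^2\Big)\leq\log\big(1+4\lambda\zeta(\alpha/2)^2P\big),
\end{align}
where $\zeta$ is the Riemann zeta function. One-way decode-forward achieves at least $\log(1+P/\lambda)$ for every $M$ \cite{XieKumar}. But if even one relay decodes both messages, then (\ref{onecut}) bounds $R_1+R_M$. Hence the regions of \cite{PX2016}, including the decode-forward outer bound given there, are within a constant of time-sharing.
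\end{example}

Schemes that avoid decoding have other limitations. With one relay, the capacity region is known within a constant \cite{AST,Nam}. Lattice codes give a constant gap with more relays when each node hears only its neighbors \cite{Song}. They require the signals at each receiver to align, and (\ref{line}) provides no such structure. Compress-forward \cite{ADT,NNC} applies to all gains, but it accumulates noise. Its guaranteed gap is linear in $M$, and coarse quantization reduces this to a logarithm on one-way chains \cite{Kolte}.

Our first result determines the capacity region of every line with $\alpha>2$ within a gap that depends only on $\alpha$ and $\lambda$. To our knowledge, no gap uniform in both $M$ and $P$ was known for this model. The scheme cuts the line into compress-forward segments and decodes at their ends, using different cutting points for different parts of a message. The proof exploits the long links that are usually regarded as interference: whatever their phases, they give each large cut several degrees of freedom. Decode-forward and compress-forward have been combined before \cite{KGG,Hou}. We take coarse quantization from \cite{Kolte}, and our choice of cutting points resembles the shifting technique of \cite{HM}.

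Our second result is a family of Gaussian channels, with non-reciprocal gains, on which time-sharing is optimal within a factor $1+\varepsilon$. For a single message it is known that the cut-set bound can be loose by an additive term linear in $M$ \cite{CO,WO}, and even that capacity can be uncomputable \cite{Wydaeghe}. In our channels each direction alone meets the cut-set bound exactly, so the whole loss comes from the conflict between them. The proof builds on the principle, used in \cite{Zhang,WO}, that a relay output which is insensitive to noise can be predicted from an independent noisy observation. It also uses the continuity method of \cite{PW} and the conditioning device of \cite{Montanari,RT}.

Section \ref{staggering} introduces the schedule and Section \ref{results} states the two theorems. Sections \ref{proofone} and \ref{prooftwo} prove them, and Section \ref{conclusion} lists what remains open.

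\section{Staggering}
\label{staggering}

Fix positive integers $G$ and $m$. For each integer $u$ define the \textit{segment}
\begin{align*}
{\cal I}_u:=\{uG,uG+1,\ldots,(u+m)G\}\cap\{1,\ldots,M\},
\end{align*}
and discard the segments with fewer than two nodes. We group the segments in two ways.

A \textit{route} consists of the segments with a given value of $u$ modulo $m$. The segments of a route cover the line, and consecutive ones share an endpoint. A \textit{slot} consists of the segments with a given value of $u$ modulo $m+1$. Distinct segments of a slot are at distance at least $G$.

There are $m$ routes and $m+1$ slots, and each segment lies in exactly one of each. The slots are activated in turn. If an active segment carries rate $r$ in each direction, the routes together carry $mr/(m+1)$ in each direction. Thus a large $m$ makes decoding at the endpoints cheap, and a large $G$ isolates the active segments from each other.

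\begin{example}
Set $M:=12$, $G:=3$, and $m:=2$. The routes are $\{[1,6],[6,12]\}$ and $\{[1,3],[3,9],[9,12]\}$. The slots are $\{[1,6],[9,12]\}$, $\{[3,9]\}$, and $\{[1,3],[6,12]\}$. Node 6 decodes one half of each message, and nodes 3 and 9 decode the other half.
\end{example}

Isolation requires $G$ to be a power of $P$. A loss logarithmic in the length of a segment would therefore be a fixed fraction of $\log P$. The main task in Section \ref{proofone} is to show that these long segments lose only a constant.

\section{Main Results}
\label{results}

Let ${\cal R}(r)$ be the set of non-negative vectors $(R_s)_{s\in{\cal S}}$ with $R_{{\cal S}\setminus d}\leq r$ for every $d\in{\cal S}$. For two sources this is the square $[0,r]^2$.

\begin{theorem}
\label{linetheorem}
For every $\alpha>2$ and $\lambda\geq1$ there is a constant $c=c(\alpha,\lambda)$ such that, for all $M$, $P$, and ${\cal S}$, and all gains satisfying (\ref{line}),
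\begin{align*}
{\cal R}\big(\log(1+P)-c\big)\subseteq{\cal C}\subseteq{\cal R}\big(\log(1+P)+c\big).
\end{align*}
\end{theorem}

Since nodes may stay silent, the inner bound applies to any network that contains a line through the sources.

\begin{example}
Let the nodes fill a rectangle of the planar grid, with $|g_{ij}|^2=Pd_{ij}^{-\alpha}$ for the Euclidean distance $d_{ij}$ and $\alpha>2$. A monotone grid path between two sources satisfies (\ref{line}) with $\lambda=2^{\alpha/2}$. The cut around a source limits its rate to $\log(1+P\sum_{v\in\mathbb{Z}^2\setminus0}|v|^{-\alpha})$. Hence the two-way capacity region is again within a constant of $[0,\log(1+P)]^2$, whatever the size of the grid.
\end{example}

The second theorem shows that some assumption on the gains is necessary.

\begin{theorem}
\label{worsttheorem}
For every integer $N\geq2$ there are a TWMRC of the form (\ref{channel}) and a number $C>0$ with the following properties.
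\begin{itemize}
\item[(i)] The pairs $(C,0)$ and $(0,C)$ are achievable by decode-forward over parallel paths, and the cut-set region is $[0,C]^2$.
\item[(ii)] Every achievable pair satisfies
\begin{align*}
R_1+R_M\leq\Big(1+\frac{3}{\log(1+N)}\Big)C.
\end{align*}
\end{itemize}
\end{theorem}

Time-sharing achieves $R_1+R_M=C$, so the limiting loss of a factor of two is the largest possible. Part (ii) covers all codes, including structured codes and codes in which the sources adapt to what they receive.

\section{Proof of Theorem \ref{linetheorem}}
\label{proofone}

The outer bound is (\ref{onecut}) applied at each source. For the inner bound, we silence the nodes beyond the outermost sources and assume that $1,M\in{\cal S}$. Fix an integer $k\geq2$ with $1/(\alpha-1)<1-1/k$, and set
\begin{align*}
G:=\lceil P^{1/(\alpha-1)}\rceil,\qquad m:=\lceil\log P\rceil,\qquad\sigma^2:=1+2\lambda.
\end{align*}
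In this section all constants, including those in $O(1)$, depend only on $\alpha$ and $\lambda$. We may assume that $P$ exceeds any such constant, since smaller values are covered by increasing $c$. In particular, a segment has at most $mG+1\leq P^{1-1/k}$ nodes.

\subsection{Codebook Generation}

Each segment uses noisy network coding \cite[Theorem 1]{NNC}, which we recall. Consider a memoryless network on a set of nodes ${\cal I}$. Let each node $s$ of a subset ${\cal T}$ have a message of rate $r_s$ for all of ${\cal T}$, and set $r_i:=0$ outside ${\cal T}$. These rates are achievable if, for some distribution $\prod_ip(x_i)p(\hat y_i|x_i,y_i)$,
\begin{align}
\label{nnc}
r_\Omega<I(X_\Omega;\hat Y_{\Omega^c},Y_d|X_{\Omega^c})-I(Y_\Omega;\hat Y_\Omega|X_{\cal I},\hat Y_{\Omega^c},Y_d)
\end{align}
for every non-empty $\Omega\subset{\cal I}$ and every $d\in{\cal T}\cap\Omega^c$, where $\Omega^c:={\cal I}\setminus\Omega$.

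We need one feature of the random code that proves this result. The transmission is divided into sub-blocks. In each sub-block, node $i$ sends a word from a fresh codebook with i.i.d.\ entries drawn from $p(x_i)$. The index of the word is determined by the message of the node and by earlier sub-blocks.

Divide time into \textit{frames}. In each frame, each of the $m+1$ slots is active for $n$ channel uses while all other nodes are silent. Generate an independent random code for every segment and every frame, with a common sub-block length. Use $X_i\sim\CN(0,\tfrac12)$, and let $\hat Y_i$ be $Y_i$ plus independent $\CN(0,q_i)$ noise. The $q_i$ are chosen in Lemma \ref{segmentlemma}.

\subsection{Encoding}

In each of $B$ frames, source $s$ creates one packet of $n(m+1)R_s/m$ nats for each route. For a segment ${\cal I}=[x,y]$ define ${\cal T}:=\{x,y\}\cup({\cal S}\cap{\cal I})$. When ${\cal I}$ is active, it carries one packet of its route from every source. Node $x$ sends the packets of the sources $s\leq x$, node $y$ sends those of the sources $s\geq y$, and each source strictly between them sends its own. Every node of ${\cal T}$ decodes all of these packets.

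The timing is as follows. Suppose ${\cal I}$ is $e$ steps along its route from the nearest segment of that route containing $s$. In frame $f$ it carries the packet that $s$ created in frame $f-e$, or a random dummy packet if there is none. If $e\geq1$, the sending endpoint decoded this packet in frame $f-1$, as a member of the adjacent segment. All packets reach all sources within $B+M$ frames, so the rates approach $(R_s)$ as $B\to\infty$.

Since $1,M\in{\cal S}$, every node of ${\cal T}$ sends the packet of at least one source. Hence the rates inside the segment satisfy
\begin{align}
\label{load}
r_{{\cal T}\setminus d}\leq\frac{m+1}{m}\max_{s\in{\cal S}}R_{{\cal S}\setminus s}\qquad\text{for all }d\in{\cal T}.
\end{align}

\subsection{Decoding and the Probability of Error}

We first show that a cut with enough nodes on both sides has $k$ degrees of freedom.

\begin{lemma}
\label{cutlemma}
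There are constants $D$ and $\eta>0$ with the following property. If an interval of nodes is partitioned into sets $\Omega$ and $\Omega^c$ of at least $D$ nodes each, then $(g_{ij})_{i\in\Omega^c,j\in\Omega}$ has a $k\times k$ submatrix $\Gamma$ with $|\det\Gamma|^2\geq\eta P^k$.
\end{lemma}

\begin{proof}
Choose an integer $L\geq2$ with
\begin{align}
\label{ratio}
(2^\alpha\lambda^2)^kL^{-\alpha}\leq(2\cdot k!)^{-2},
\end{align}
and set $\nu:=k(L+1)$, $F:=2\nu L^k$, and $D:=\nu F^\nu$. We will find $\Gamma$ such that each diagonal entry is a link of length at most $F^{\nu+1}$, and each other term in the expansion of $\det\Gamma$ has modulus at most $1/(2\cdot k!)$ times that of the diagonal term. Then $|\det\Gamma|$ is at least half the modulus of the diagonal term, and the lemma holds with $\eta:=\frac14\lambda^{-k}F^{-\alpha k(\nu+1)}$.

A \textit{run} is a maximal subinterval that lies on one side of the cut. Suppose there are more than $\nu$ runs. Then at least $\nu$ pairs of adjacent nodes are separated by the cut. Taking every $(L+1)$th pair gives $k$ pairs at mutual distance at least $L$. Put these pairs on the diagonal. Every other term contains an entry of squared modulus at most $\lambda PL^{-\alpha}$. Its squared ratio to the diagonal term is thus at most $\lambda^{2k}L^{-\alpha}$, which suffices by (\ref{ratio}).

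Suppose instead that there are at most $\nu$ runs. One of the $\nu+1$ ranges $[F^u,F^{u+1})$, $0\leq u\leq\nu$, contains no run length. Write $\ell:=F^u$. Every run is then short (length below $\ell$) or long (length at least $F\ell$). Each side of the cut has a run of length at least $D/\nu\geq\ell$, and this run is long. Hence there are two long runs on opposite sides with only short runs between them. Fewer than $\nu\ell$ nodes separate these two runs.

Let $x$ be the last node of the left one. For $a=1,\ldots,k$, the node $x-\nu\ell L^a$ lies in the left run and the node $x+\nu\ell L^a$ lies in the right run. Let $\Gamma$ be the submatrix on these nodes. The length of link $(a,b)$ is between $\nu\ell L^{\max(a,b)}$ and twice that number, and so is at most $F\ell\leq F^{\nu+1}$. Every permutation $\pi$ other than the identity satisfies $\sum_a\max(a,\pi(a))\geq1+\sum_aa$. The squared ratio of its term to the diagonal term is therefore at most the left side of (\ref{ratio}).
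\end{proof}

\begin{lemma}
\label{segmentlemma}
There is a constant $c_1>0$ such that the following holds for all sufficiently large $P$. Let ${\cal I}$ be an interval of at most $P^{1-1/k}$ nodes. Let its receivers have circularly symmetric jointly Gaussian noises, possibly correlated, of variance at most $\sigma^2$. If $|{\cal T}|\geq2$ and $r_{{\cal T}\setminus d}\leq\log P-c_1$ for all $d\in{\cal T}$, then some choice of $(q_i)$ satisfies (\ref{nnc}).
\end{lemma}

\begin{proof}
Call a node $s$ \textit{heavy} if $r_s\geq(\log P)/(2kD)$. Adding two of the rate constraints gives $r_{\cal T}\leq2\log P$, so there are at most $4kD$ heavy nodes. Set $q_i:=1$ if $i$ is within distance $D$ of a heavy node, and $q_i:=P^{1-1/k}$ otherwise. The term subtracted in (\ref{nnc}) is at most
\begin{align*}
h(\hat Y_\Omega|X_{\cal I})-h(\hat Y_\Omega|Y_\Omega)\leq\sum_{i\in{\cal I}}\log\Big(1+\frac{\sigma^2}{q_i}\Big)\leq\sigma^2\big(4kD(2D+1)+1\big)=O(1).
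\end{align*}
Let $I_{\Omega,d}$ denote the first term. It can only decrease if we discard outputs, or move inputs from $X_\Omega$ into the conditioning. There are four cases.

(a) Suppose $|\Omega^c|<D$. Some node of $\Omega$ is within distance $D$ of $d$. Since $Y_d$ is not quantized, $I_{\Omega,d}\geq\log P-O(1)$.

(b) Suppose both sides have at least $D$ nodes. Keep the inputs and outputs supplied by Lemma \ref{cutlemma}. Hadamard's inequality for the noise covariance gives
\begin{align*}
I_{\Omega,d}\geq\log\frac{\eta(P/2)^k}{(\sigma^2+P^{1-1/k})^k}\geq\log P-O(1).
\end{align*}

(c) Suppose $|\Omega|<D$ and $\Omega$ contains a heavy node. Some $i\in\Omega^c$ is within distance $D$ of that node and has $q_i=1$. Again $I_{\Omega,d}\geq\log P-O(1)$.

In these three cases (\ref{nnc}) holds for large enough $c_1$, because $r_\Omega\leq r_{{\cal T}\setminus d}$.

(d) Suppose $|\Omega|<D$ and $\Omega$ contains no heavy node. Then $r_\Omega\leq(\log P)/(2k)$. Any adjacent pair separated by the cut gives $I_{\Omega,d}\geq(\log P)/k-O(1)$, so (\ref{nnc}) holds for large $P$.
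\end{proof}

Now take a rate vector in ${\cal R}(\log P-c_1-1)$. Since $m\geq\log P$, inequality (\ref{load}) gives $r_{{\cal T}\setminus d}\leq\log P-c_1$ in every segment. We may analyze the system in which every endpoint is given the correct packets to send, because it agrees with the real system until the first decoding error. The packets sent in one segment in one frame come from distinct sources, so they are independent and uniform.

Fix an active segment ${\cal I}$ and a sub-block. Condition on all packets, all noises, all codebooks of ${\cal I}$, and all codebooks of earlier sub-blocks. This fixes the indices used by the other active nodes. Their current codebooks remain independent of the conditioning, so they send independent i.i.d.\ words. Averaged over the other codebooks, ${\cal I}$ is therefore a memoryless network in which each receiver has Gaussian noise of variance at most
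\begin{align*}
1+\tfrac12\cdot2\lambda P\sum_{j\geq G}j^{-\alpha}\leq1+2\lambda PG^{1-\alpha}\leq\sigma^2.
\end{align*}
Lemma \ref{segmentlemma} shows that (\ref{nnc}) holds in every segment.

As usual, the finite-alphabet coding theorem is applied after quantizing inputs and outputs finely enough to preserve these finitely many strict inequalities \cite[Section 3.4]{EK}. A word that violates the power constraint is replaced by zero, which happens with vanishing probability. A union bound over the finitely many segments and frames shows that the probability of error tends to zero as $n\to\infty$. Since $\log(1+P)\leq\log P+1$, Theorem \ref{linetheorem} follows.

\section{Proof of Theorem \ref{worsttheorem}}
\label{prooftwo}

The idea is as follows. In a long chain, a typical relay can pass on almost none of its own noise. It then passes on almost nothing about an interferer at the noise level, beyond what a noisy copy of that interferer reveals. If there are many such interferers and they are nearly independent, the same is true of their sum, although the sum is strong. The relay can then do little better than treat the sum as noise, even though the destination knows the interfering message.

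\subsection{The Channel}

In this section the sources are called $\na$ and $\nb$. Let $w$ be a large integer, and set
\begin{align*}
J:=w^3,\qquad K:=NJ,\qquad C:=K\log(1+N),\qquad\beta:=(1+N)^{K/2},\qquad\omega:=e^{2\pi\sqrt{-1}/N}.
\end{align*}
Write $[N]:=\{1,\ldots,N\}$. For each $(l,j)\in[N]\times[J]$ there is a \textit{backward path} $\nb\to u_{lj}\to u'_{lj}\to\na$ with gains $\beta$, $\sqrt N$, $\beta$. Let $U_{lj}$ be the word sent by $u_{lj}$.

A \textit{pattern} is a vector $p=(j_1,\ldots,j_N,f)\in[J]^N\times[N]$. A relay with pattern $p$ receives the cross-talk $\sum_l\omega^{fl}U_{lj_l}$. A \textit{window} is a chain of relays numbered $0,\ldots,w+1$. Relays $1,\ldots,w$ have patterns $p_1,\ldots,p_w$, and the two end relays receive no cross-talk.

There are $K$ identical \textit{forward paths} from $\na$ to $\nb$, on disjoint sets of relays. Each starts with one relay that has no cross-talk. It then passes through $(NJ^N)^w$ windows in series, one for each sequence of patterns. The link leaving $\na$ and the link entering $\nb$ have gain $\beta$, and the other links of the path have gain $\sqrt N$. All gains not mentioned are zero.

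When one direction is silent, each path of the other direction carries $\log(1+N)$ by decoding at every hop. The broadcast and multiple-access steps at the ends support these rates because $\log(1+\beta^2)\geq C$.

A cut separating $\na$ from $\nb$ crosses either a link of gain $\beta$ or a link of gain $\sqrt N$ on every forward path. In the second case its matrix has the submatrix $\sqrt NI_K$. With independent Gaussian inputs its value is at least $C$ in both cases. The same argument applies to the backward direction. Conversely, exactly $K$ parallel links of gain $\sqrt N$ enter the set consisting of $\na$ and the $u'_{lj}$. Once the first relay of each forward path is added to this set, exactly $K$ such links leave it. These two cuts have value at most $C$, which proves (i).

To prove (ii), fix any code of length $n$ with messages $W_\na$ and $W_\nb$. Signals now denote vectors in $\mathbb{C}^n$. Set $I_\na:=I(W_\na;Y_\nb|W_\nb)$, $I_\nb:=I(W_\nb;Y_\na|W_\na)$, and $h_0:=n\log\pi e$. We will show that
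\begin{align}
\label{goal}
I_\na+I_\nb\leq Kn\big(\log(1+N)+\log16+o(1)\big).
\end{align}
Throughout, $N$ is fixed, and $o(1)$ tends to zero as $w\to\infty$ \textit{uniformly over $n$ and over all codes}. Since $\log16<3$, part (ii) follows by fixing a large $w$ and applying Fano's inequality.

\subsection{A Preliminary Lemma}

Let $\gamma:=\CN(0,I_n)$, and write $\KL(Z|\Xi):=\E\,\KL(P_{Z|\Xi}\|\gamma)$ for the conditional relative entropy with respect to $\gamma$. A \textit{fresh} noise has law $\gamma$ and is independent of everything else.

\begin{lemma}
\label{continuity}
Suppose $\E\|S\|^2\leq nN^2$ and $\KL(Z|S,\Xi)\leq n\delta$, and let $Z'$ be a fresh noise. Then
\begin{align*}
|h(S+Z|\Xi)-h(S+Z'|\Xi)|\leq n\psi(\delta),\qquad\psi(\delta):=14\sqrt{(1+N^2)\delta}+7\delta.
\end{align*}
\end{lemma}

\begin{proof}
We use two known facts, stated for noise of variance $\frac12$ per real dimension. First, the conditional density $q$ of $S+Z'$ given $\Xi$ satisfies $\|\nabla\log q(y)\|\leq6\|y\|+8\E[\|S\|\mid\Xi]$ \cite[Proposition 2]{PW}. Second, any law $\mu$ can be coupled with $\gamma$ so that the mean squared distance is at most $\KL(\mu\|\gamma)$ \cite{Talagrand}.

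Apply the second fact conditionally on $(S,\Xi)$. This couples $Z$ and $Z'$ with $\E\|Z-Z'\|^2\leq n\delta$, while $Z'$ stays independent of $(S,\Xi)$. The first fact and the Cauchy--Schwarz inequality give
\begin{align*}
\E\big|\log q(S+Z)-\log q(S+Z')\big|\leq14n\sqrt{(1+N^2)\delta}+6n\delta.
\end{align*}
Now $-\E\log q(S+Z')=h(S+Z'|\Xi)$. The difference $-\E\log q(S+Z)-h(S+Z|\Xi)$ is a conditional relative entropy, and it lies in $[0,n\delta]$ by data processing.
\end{proof}

\subsection{A Typical Relay}

Round the real and imaginary parts of each symbol of $U_{lj}$ toward zero to a multiple of $1/(2Nw)$, and call the result $\hat U_{lj}$. Then $\E\|\hat U_{lj}\|^2\leq n$. Adding a uniform dither and using the Gaussian entropy bound gives
\begin{align*}
H(\hat U_{lj})\leq nb,\qquad b:=\log\big(\pi e(4N^2w^2+1)\big).
\end{align*}
Rounding changes each cross-talk symbol by at most $1/w$. For a pattern $p$, write $\hat U[p]:=(\hat U_{lj_l})_{l\in[N]}$.

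For the analysis only, choose a forward path, a window on it, and a position $i\in[w]$, independently and uniformly. The patterns $p_1,\ldots,p_w$ of the window are then independent and uniform. Choose also $\tau$ further independent uniform patterns $p'_1,\ldots,p'_\tau$. Information quantities are computed with all these choices fixed, and $\av{\cdot}$ denotes the average over the choices. Define
\begin{align*}
T_i=(T_i^1,\ldots,T_i^N):=\hat U[p_i],\qquad\Theta:=(\hat U[p'_1],\ldots,\hat U[p'_\tau]).
\end{align*}
Source $\nb$ can make the interferers dependent. Conditioning on $\Theta$ removes most of this dependence, as in \cite{Montanari,RT}.

\begin{lemma}
\label{pinning}
For some $\tau\leq w(w-1)$, the quantity $\chi:=\sum_{i,l}H(T_i^l|\Theta)-H(T_1,\ldots,T_w|\Theta)$ satisfies $\av{\chi}\leq Nnb$.
\end{lemma}

\begin{proof}
The function $\phi(\tau):=\av{\sum_lH(T_1^l|\Theta)}$ takes values in $[0,Nnb]$. Hence $\phi(\tau)-\phi(\tau+w)\leq Nnb/w$ for some $\tau\in\{0,w,\ldots,(w-1)w\}$. The joint entropy in $\chi$ is at least the sum, over $(i,l)$, of the entropy of $T_i^l$ given $\Theta$ and the other $wN-1$ words. The indices of those words form part of $w$ uniform patterns that are independent of each other and of the index of $T_i^l$. The joint entropy thus has average at least $w\phi(\tau+w)$, while the first sum in $\chi$ has average $w\phi(\tau)$.
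\end{proof}

Fix this $\tau$. Note that
\begin{align}
\label{smallentropy}
H(\Theta,T_1,\ldots,T_w)\leq w^2Nnb=Kn\,o(1).
\end{align}
Let $Y_0,\ldots,Y_w$ and $V:=Y_{w+1}$ be the words received in the window. Then
\begin{align}
\label{recursion}
Y_i=\sqrt NX_{i-1}+S_i+\hat Z_i,\qquad S_i:=\sum_l\omega^{f_il}T_i^l,
\end{align}
where $X_{i-1}$ is a function of $Y_{i-1}$, $f_i$ is the last entry of $p_i$, and $\hat Z_i$ is the noise $Z_i$ plus the rounding error. Set $A_i:=(V,T_{i+1},\ldots,T_w)$ and define
\begin{align*}
\kappa_i&:=\textstyle\sum_lH(T_i^l|\Theta)-H(T_i|Y_{i-1},\Theta),\\
\delta_i&:=\KL(\hat Z_i|Y_{i-1},T_i,A_i,\Theta),\\
\mu_i&:=I(Y_{i-1},T_i;A_i|Y_i,\Theta).
\end{align*}
These measure the dependence among the signals arriving at relay $i$, the information available about its noise, and the information that bypasses it.

\begin{lemma}
\label{typical}
$\av{\kappa_i+\delta_i+\mu_i}=n\,o(1)$.
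\end{lemma}

\begin{proof}
Let $\mathbb{P}$ be the law of $(\Theta,T_1,\ldots,T_w,Y_0,\hat Z_1,\ldots,\hat Z_w,V)$. Define a reference law $\mathbb{Q}$ as follows. The variable $\Theta$ keeps its law. Given $\Theta$, the $T_i^l$ are independent with their true conditional marginals. Independently of these and of each other, the $\hat Z_i$ have law $\gamma$, and $Y_0$ and $V$ have law $\CN(0,(1+N)I_n)$. Under both laws, $Y_1,\ldots,Y_w$ are given by (\ref{recursion}).

We claim that each of $\sum_i\kappa_i$, $\sum_i\delta_i$, and $\sum_i\mu_i$ is at most $\KL(\mathbb{P}\|\mathbb{Q})$. Apply the chain rule in the following three orders:
\begin{align*}
&\Theta,\ Y_0,\ T_1,\ \hat Z_1,\ \ldots,\ T_w,\ \hat Z_w,\ V;\\
&\Theta,\ T_1,\ldots,T_w,\ Y_0,\ V,\ \hat Z_1,\ldots,\hat Z_w;\\
&\Theta,\ V,\ Y_w,\ (Y_{w-1},T_w),\ \ldots,\ (Y_0,T_1).
\end{align*}
By convexity, the term for $T_i$ in the first order is at least $\kappa_i$, and the term for $\hat Z_i$ in the second is at least $\delta_i$. The third order uses the invertible change of variables (\ref{recursion}). Under $\mathbb{Q}$, the pair $(Y_{i-1},T_i)$ depends on the variables listed before it only through $(Y_i,\Theta)$. Its term is therefore at least its mutual information with those variables given $(Y_i,\Theta)$ under $\mathbb{P}$, which is at least $\mu_i$. This proves the claim.

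It remains to show that $\av{\KL(\mathbb{P}\|\mathbb{Q})}=nw\,o(1)$. Let $\Lambda$ consist of both messages, the word $Y_\nb$, and the noises at $\na$, on all backward paths, and at the relays that precede the window on its path. From $\Lambda$ one can compute in turn $X_\nb$, all the $U_{lj}$, $Y_\na$, $X_\na$, and the word sent into the window. Let $\mathbf{Z}:=(Z_0,\ldots,Z_{w+1})$ be the noise in the window. Given $\Lambda$, the vector $(Y_0,\hat Z_1,\ldots,\hat Z_w)$ is a translate of $(Z_0,\ldots,Z_w)$. Given these as well, $V$ is a translate of $Z_{w+1}$. Hence
\begin{align*}
h(Y_0,\hat Z_1,\ldots,\hat Z_w,V|\Theta,T_1,\ldots,T_w)\geq h(\mathbf{Z}|\Lambda)=(w+2)h_0-I(\mathbf{Z};\Lambda).
\end{align*}
The noise at any time is independent of the inputs at that time. Thus $\E\|Y_0\|^2$ and $\E\|V\|^2$ are at most $n(1+N)$, and $\E\|\hat Z_i\|^2\leq n(1+w^{-2})$. Substituting into the Gaussian densities of $\mathbb{Q}$ gives
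\begin{align}
\label{divergence}
\KL(\mathbb{P}\|\mathbb{Q})\leq\chi+2n\log(1+N)+n/w+I(\mathbf{Z};\Lambda).
\end{align}

The last term equals the information between $\mathbf{Z}$ and $Y_\nb$ given the rest of $\Lambda$. Sum it over all windows of the path and apply the chain rule. The result is at most the information between $Y_\nb$ and the collection of all messages and all noises other than $Z_\nb$. That information is
\begin{align*}
h(Y_\nb)-h_0\leq n\log(1+K^2\beta^2)=n\,O(w^3).
\end{align*}
There are $(NJ^N)^w$ windows, so $\av{I(\mathbf{Z};\Lambda)}=n\,o(1)$. Lemma \ref{pinning} and (\ref{divergence}) now give $\av{\KL(\mathbb{P}\|\mathbb{Q})}=n\,O(\log w)$.
\end{proof}

The next lemma is the central step. Let $\Pi^l$ be $T_i^l$ plus a fresh noise, and set $\Pi:=(\Pi^1,\ldots,\Pi^N)$. Let $Z'$ be another fresh noise.

\begin{lemma}
\label{onerelay}
$\av{I(Y_{i-1};A_i|T_i,\Theta)}\leq\av{h(Y_i)-h(S_i+Z'|\Pi,\Theta)}+n\,o(1)$.
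\end{lemma}

\begin{proof}
We drop the index $i$, write $Y^-$ for $Y_{i-1}$ and $\psi$ for $\psi(\delta_i/n)$, and leave the conditioning on $\Theta$ implicit. Since $\Pi$ is a noisy function of $T$,
\begin{align}
\nonumber
I(Y^-;A|T)=I(Y^-;A|T,\Pi)&\leq I(Y^-;A|\Pi)+I(T;A|Y^-,\Pi)\\
\label{split}
&\leq I(Y^-;Y|\Pi)+\mu+I(T;A|Y^-,\Pi).
\end{align}
The last step uses $I(Y^-;A|Y,\Pi)\leq I(Y^-,T,\Pi;A|Y)=\mu$.

We bound the last term of (\ref{split}) one interferer at a time. Let $E_l$ consist of $Y^-$ and the components of $T$ other than $T^l$. Then
\begin{align*}
I(T;A|Y^-,\Pi)&\leq\sum_l\big[H(T^l|\Pi^l)-H(T^l|\Pi^l,E_l,A)\big]\\
&=\sum_l\big[I(T^l;E_l|\Pi^l)+I(T^l;A|E_l)-I(\Pi^l;A|E_l)\big].
\end{align*}
Here $I(T^l;E_l|\Pi^l)\leq I(T^l;E_l)\leq\kappa$, and $I(T^l;A|E_l)\leq I(Y;A|E_l)+\mu$. Given $E_l$, observing $Y$ is equivalent to observing $T^l+\omega^{-fl}\hat Z$. Apply Lemma \ref{continuity} to this sum, once with $\Xi=E_l$ and once with $\Xi=(E_l,A)$. This gives $I(Y;A|E_l)\leq I(\Pi^l;A|E_l)+2n\psi$. Therefore
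\begin{align}
\label{interferers}
I(T;A|Y^-,\Pi)\leq N(\kappa+\mu+2n\psi).
\end{align}

For the first term of (\ref{split}), apply Lemma \ref{continuity} once more and use $I(S+Z';Y^-|\Pi)\leq I(T;Y^-)\leq\kappa$:
\begin{align}
\label{decodable}
h(Y|Y^-,\Pi)=h(S+\hat Z|Y^-,\Pi)\geq h(S+Z'|\Pi)-\kappa-n\psi.
\end{align}
Combine (\ref{split})--(\ref{decodable}) and average. The error terms are $n\,o(1)$ by Lemma \ref{typical} and the concavity of $\psi$.
\end{proof}

\subsection{The Two Rates}

The forward rate gives a lower bound on the left side of Lemma \ref{onerelay}. The backward rate gives a lower bound on the entropy subtracted on the right side.

\begin{lemma}
\label{forward}
$I_\na/K\leq\av{I(Y_{i-1};A_i|T_i,\Theta)}+n\,o(1)$.
\end{lemma}

\begin{proof}
Fix all the choices except the path, which we indicate by a superscript $r\in[K]$. Set $\mathbf{V}:=(V^1,\ldots,V^K)$. The variable $\Phi:=(\Theta,T_i,\ldots,T_w)$ is the same for all paths. Let ${\cal W}$ be the set of relays $i,\ldots,w+1$ of the chosen window on all $K$ paths. Let $\Lambda'$ consist of both messages and all noises outside ${\cal W}$.

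The word $Y_\nb$ is determined by $\mathbf{V}$, $W_\nb$, and the noises at $\nb$, at the $u_{lj}$, and at the relays after the window. Hence
\begin{align}
\label{forwardcut}
I_\na\leq h(\mathbf{V})-h(\mathbf{V}|\Lambda')\leq H(\Phi)+\sum_rh(V^r|\Phi)-h(\mathbf{V}|\Lambda').
\end{align}

Given $\Lambda'$, every signal outside ${\cal W}$ is a strictly causal function of $\mathbf{V}$. The conditional density $\rho$ of the words received in ${\cal W}$ is a product, over times and relays, of unit-variance Gaussian densities whose means depend on the past. Replace $U$ by $\hat U$ in these means to obtain another density $\hat\rho$. At most $Kwn$ means change, each by at most $1/w$, so $\KL(\rho\|\hat\rho)\leq Kn/w$.

Once $\mathbf{V}$ and $\Lambda'$ are fixed, so are $\Phi$ and all the $Y_{i-1}^r$. Integrating out the other words shows that the marginal of $\hat\rho$ at $\mathbf{V}$ equals $\prod_r\rho_r(V^r|Y_{i-1}^r,\Phi)$. Here $\rho_r$ is the transition density of relays $i,\ldots,w+1$ of path $r$ when their input word and their rounded cross-talk are prescribed in advance. By data processing, and because cross-entropy is at least entropy,
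\begin{align*}
h(\mathbf{V}|\Lambda')\geq-\sum_r\E\log\rho_r(V^r|Y_{i-1}^r,\Phi)-\frac{Kn}{w}\geq\sum_rh(V^r|Y_{i-1}^r,\Phi)-\frac{Kn}{w}.
\end{align*}
With (\ref{smallentropy}) and (\ref{forwardcut}), this gives $I_\na\leq\sum_rI(Y_{i-1}^r;V^r|\Phi)+Kn\,o(1)$. Each summand is at most $I(Y_{i-1}^r;A_i^r|T_i,\Theta)$, and the lemma follows by averaging.
\end{proof}

\begin{lemma}
\label{backward}
$\av{h(S_i+Z'|\Pi,\Theta)}\geq h_0+I_\nb/K-n(\log4+o(1))$.
\end{lemma}

\begin{proof}
Let $Y_*$ collect the $K$ words received by the $u'_{lj}$. Since $Y_*$ and $Z_\na$ determine $Y_\na$, we have $I_\nb\leq h(Y_*)-Kh_0$. Let $\tilde Y_{lj}$ be $\sqrt N\hat U_{lj}$ plus a fresh noise, and let $\tilde Y$ collect these words. Each symbol of $Y_*-\tilde Y$ has second moment at most $2+w^{-2}$, and $h(\tilde Y|Y_*)\geq Kh_0$. Therefore
\begin{align}
\label{copies}
h(\tilde Y)=h(Y_*)+h(\tilde Y|Y_*)-h(Y_*|\tilde Y)\geq Kh_0+I_\nb-Kn\log(2+w^{-2}).
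\end{align}

Write $p_i=(j_1,\ldots,j_N,f)$ and $\tilde Y[p_i]:=(\tilde Y_{lj_l})_l$. Jointly with $(\Pi,\Theta)$, the word $S_i+Z'$ has the same law as $N^{-1/2}\sum_l\omega^{fl}\tilde Y_{lj_l}$. The $N$ values of $f$ give a unitary transform of $\tilde Y[p_i]$, and $(\Pi,\Theta)$ does not depend on $f$. Subadditivity of entropy, followed by $I(T_i;\Pi|\Theta)\leq Nn\log2$, gives
\begin{align*}
\av{h(S_i+Z'|\Pi,\Theta)}\geq\frac1N\av{h(\tilde Y[p_i]|\Pi,\Theta)}\geq\frac1N\av{h(\tilde Y[p_i]|\Theta)}-n\log2.
\end{align*}
The $J$ shifts $(j_1+a,\ldots,j_N+a)$ modulo $J$ select each backward path exactly once. Hence $\av{h(\tilde Y[p_i]|\Theta)}\geq\av{h(\tilde Y)-H(\Theta)}/J$. The lemma follows from (\ref{smallentropy}) and (\ref{copies}).
\end{proof}

Finally, Parseval's identity shows that the cross-talk power, averaged over $f$, is at most $N$. Even if the cross-talk is correlated with $X_{i-1}$, the average power of $Y_i$ is at most $1+4N$. By concavity,
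\begin{align*}
\av{h(Y_i)}\leq h_0+n\log(1+N)+n\log4.
\end{align*}
Substituting this bound and Lemmas \ref{forward} and \ref{backward} into Lemma \ref{onerelay} gives (\ref{goal}). This proves Theorem \ref{worsttheorem}.

\section{Concluding Remarks}
\label{conclusion}

On a line with $\alpha>2$, the second direction costs at most a constant rate, however many relays there are. On general Gaussian channels it can cost nearly half of the rate, for every code. The constant in Theorem \ref{linetheorem} and the networks in Theorem \ref{worsttheorem} are both very large, and we have not tried to reduce them. We do not know whether a constant gap holds for the two-way line with $1<\alpha\leq2$, where our guard intervals become too long. We also do not know whether the loss in Theorem \ref{worsttheorem} can occur when the gains are reciprocal.

\end{document}
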